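\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\BP}{\mathbf{P}}
\newcommand{\Fm}{\mathit{Fm}}
\newcommand{\one}{\mathrm{I}}
\newcommand{\two}{\mathrm{II}}
\newcommand{\SysI}{\textsf{S3VML--I}}
\newcommand{\SysII}{\textsf{S3VML--II}}
\newcommand{\inter}{\dashv\vdash}

\begin{document}

\title{\texorpdfstring{Completeness of Two Weak Kleene Modal Logics:\\a Short Proof from a Two-Valued Perspective}{Completeness of Two Weak Kleene Modal Logics: a Short Proof from a Two-Valued Perspective}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness of Two Weak Kleene Modal Logics}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
Wang, Song and Tojo gave natural deduction systems for two modal extensions of weak Kleene logic, and proved them sound and strongly complete for local, truth-preserving consequence. The first is interpreted over all three-valued Kripke models, the second over those in which a defined letter stays defined at all successors. We give a simpler, self-contained proof of both theorems. Each three-valued clause for $\Box$ turns out to be equivalent to two conditions on truth alone. One is the classical Kripke clause, restricted in the second logic to defined formulae. The other concerns a single world and is literally a pair of rules of the system. Completeness then needs no case analysis on the value of a modal formula. The S4 variants of both systems are covered as well.

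\keywords{Three-valued logic \and Modal logic \and Weak Kleene logic \and Natural deduction \and Strong completeness.}
\end{abstract}

\section{Introduction}\label{sec.intro}

In classical logic, to know whether a formula is true is to know its value. For this reason the modal step in the completeness proof for K is a single equivalence: $\Box A$ belongs to a canonical world iff $A$ belongs to all its successors~\cite{BRV}. Weak Kleene logic adds to \textit{True} ($T$) and \textit{False} ($F$) a value \textit{Undefined} ($U$), which passes from a formula to every propositional compound containing it. A formula can now fail to be true in two ways, and it seems that a completeness proof must examine each of them.

Wang, Song and Tojo~\cite{WST} proceed in this manner. From a four-valued reading of weak Kleene logic they obtain two clauses for $\Box$, one deontic and one epistemic. Their main results, Theorems~3 and~6 of~\cite{WST}, give a sound and strongly complete natural deduction system for each. In both truth lemmas they treat separately the worlds containing $\Box A$, those containing $\neg\Box A$, and those containing neither.

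We know of no other proof for these two systems, but there are neighbouring results. Correia~\cite{Correia} axiomatized a weak Kleene modal logic in which $U$ is designated. Bonzio and Zamperlin~\cite{BZ} use the same clause as the epistemic logic, for a Hilbert system with an additional truth operator. Their proof goes through an existence lemma and a three-part truth lemma; see also~\cite{BVZ}. Karniel and Kaminski~\cite{KK} interpret $\Box$ as an infimum in a finite chain, which for $U<F<T$ is the deontic clause. They work with sequents of formulae tagged by truth values, and find canonical successors by K\"onig's lemma. To obtain the theorems of~\cite{WST} from such results, one would still have to translate derivations.

The point of this paper is that the case analysis can be avoided. The formula $\delta A=A\lor\neg A$ is true exactly when $A$ is defined. So the deontic requirement
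\begin{center}
$\Box A$ is defined iff $A$ is defined at all successors
\end{center}
says, given the classical truth clause for $\Box$, only that $\delta\Box A$ and $\Box\delta A$ are true at the same worlds. This no longer mentions successors. It holds in every deductively closed set, because two of the rules make these formulae interderivable. Only the classical equivalence is left to prove. The epistemic logic behaves in the same way, with $\delta A$ in place of $\Box\delta A$.

Our contribution is this reformulation (Lemmas~\ref{lem.I} and~\ref{lem.II}) and its use for both soundness and completeness. The logics and the theorems are those of~\cite{WST}, where $A\lor\neg A$ already occurs in the rules and proofs. The other tools are known, and we prove what we need of them. The canonical relation is the usual one~\cite{BRV}. Relatively maximal sets come from the general form of Lindenbaum's lemma~\cite{Wojcicki}. Reading a three-valued valuation off a theory is the method of Kooi and Tamminga~\cite{KT} and of Petrukhin~\cite{Petrukhin}, who gave natural deduction rules for propositional weak Kleene logic. Telling values apart by the truth of auxiliary formulae is familiar from work on Suszko's reduction~\cite{CCCM}.

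Section~\ref{sec.pre} fixes the propositional basis. Sections~\ref{sec.caseI} and~\ref{sec.caseII} prove the deontic and the epistemic theorem. Section~\ref{sec.con} compares the argument with the original one.

\section{\texorpdfstring{Weak Kleene Propositional Logic \&\\Auxiliary Definedness Formula}{Weak Kleene Propositional Logic and Auxiliary Definedness Formula}}\label{sec.pre}

\begin{definition}[Language]
Fix a non-empty countable set $\BP$ of letters. The set $\Fm$ of formulae is generated by
\[
A::=p\mid\neg A\mid A\land A\mid A\lor A\mid\Box A\qquad(p\in\BP).
\]
We write $\delta A$ for $A\lor\neg A$, and $\Box\Gamma$ for $\{\Box B\mid B\in\Gamma\}$.
\end{definition}

\begin{definition}[Weak Kleene Valuation]
A weak Kleene valuation is a map $h:\Fm\to\{T,U,F\}$ that obeys the tables below. Its values on letters and on formulae $\Box A$ are unconstrained.
\[
\begin{array}{c|c}
 & \neg\\\hline T&F\\ U&U\\ F&T
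\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\land&T&U&F\\\hline T&T&U&F\\ U&U&U&U\\ F&F&U&F
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\lor&T&U&F\\\hline T&T&U&T\\ U&U&U&U\\ F&T&U&F
\end{array}
\]
\end{definition}

Every such valuation satisfies
\begin{equation}\label{eq.delta}
h(\delta A)=T\iff h(A)\neq U.
\end{equation}

\begin{definition}[Propositional Rules]\label{def.prop}
All systems in this paper contain the following rules, where $\inter$ stands for one rule in each direction.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l@{\qquad}l}
(EFQ) & A,\neg A\vdash B\\
(\neg\neg I,\ \neg\neg E) & A\inter\neg\neg A\\
(\land I,\ \land E_1,\ \land E_2) & A,B\vdash A\land B\qquad A\land B\vdash A\qquad A\land B\vdash B\\
(\lor I_1,\ \lor I_2,\ \lor I_3) & D\vdash A\lor B\quad\text{for each }D\in\{\neg A\land B,\ A\land\neg B,\ A\land B\}\\
(\lor E) & \text{if }\Gamma,D\vdash C\text{ for all three such }D\text{, then }\Gamma,A\lor B\vdash C\\
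(\neg{\lor}I,\ \neg{\lor}E) & \neg A\land\neg B\inter\neg(A\lor B)\\
(\neg{\land}I,\ \neg{\land}E) & \neg A\lor\neg B\inter\neg(A\land B)
\end{array}
\]
\end{definition}

In each system, $\Gamma\vdash A$ means that $A$ has a finite natural deduction derivation with open assumptions in the possibly infinite set $\Gamma$. Thus $\vdash$ is reflexive, monotone, finitary and closed under cut.

The propositional rules are sound for every weak Kleene valuation, with $T$ as the only designated value. Indeed, the tables show that $A$ and $\neg A$ are never both true, and that the two sides of each $\inter$ have equal values. They also show that $A\land B$ is true iff $A$ and $B$ are, and that $A\lor B$ is true iff one of the three formulae $D$ is.

\section{Soundness and Completeness: Case I (Deontic)}\label{sec.caseI}

\begin{definition}[Model and Labelling]
A frame is a non-empty set $S$ with a relation $R\subseteq S\times S$. Put $R[s]=\{t\mid sRt\}$. A three-valued Kripke model is a frame with a map $V:S\times\BP\to\{T,U,F\}$.

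A labelling of a frame is a map $v:S\times\Fm\to\{T,U,F\}$ such that each $v(s,\cdot)$ is a weak Kleene valuation. Given $v$, we write $s\Vdash A$ for $v(s,A)=T$.
\end{definition}

\begin{definition}[Semantics I]\label{def.semI}
The I-valuation of a model $(S,R,V)$ is the labelling, uniquely determined by recursion on formulae, that extends $V$ and satisfies
\begin{equation}\label{eq.I}\tag{I}
v(s,\Box A)=
\begin{cases}
T & \text{if $v(t,A)=T$ for all $t\in R[s]$,}\\
U & \text{if $v(t,A)=U$ for some $t\in R[s]$,}\\
F & \text{otherwise.}
\end{cases}
\end{equation}
We write $\Gamma\vDash_\one A$ if, under the I-valuation of any model, $A$ is true at every world at which all members of $\Gamma$ are true.
\end{definition}

The next lemma restates this clause in terms of truth alone.

\begin{lemma}[Two-Valued Form of Semantics I]\label{lem.I}
A labelling satisfies~\eqref{eq.I} iff, for all $s$ and $A$,
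\begin{align}
s\Vdash\Box A &\iff t\Vdash A\text{ for all }t\in R[s],\label{eq.Ia}\tag{Ia}\\
s\Vdash\delta\Box A &\iff s\Vdash\Box\delta A.\label{eq.Ib}\tag{Ib}
\end{align}
\end{lemma}

\begin{proof}
A value is determined by whether it is $T$ and whether it is $U$. So~\eqref{eq.I} amounts to~\eqref{eq.Ia} together with
\[
v(s,\Box A)\neq U\iff v(t,A)\neq U\text{ for all }t\in R[s].
\]
By~\eqref{eq.delta}, the left side says $s\Vdash\delta\Box A$. By~\eqref{eq.delta} and the instance of~\eqref{eq.Ia} for $\delta A$, the right side says $s\Vdash\Box\delta A$.\qed
\end{proof}

\begin{definition}[Proof System \SysI]
The relation $\vdash_\one$ is given by the propositional rules together with
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l@{\qquad}l}
(\Box I) & \text{if }\Gamma\vdash A\text{, then }\Box\Gamma\vdash\Box A\\
(\neg\Box I,\ \neg\Box E) & \Box\delta A\inter\delta\Box A.
\end{array}
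\]
\end{definition}

\begin{theorem}[Soundness]\label{th.soundI}
If $\Gamma\vdash_\one A$, then $\Gamma\vDash_\one A$.
\end{theorem}

\begin{proof}
Use induction on derivations. The propositional rules were checked in Section~\ref{sec.pre}, and $\neg\Box I$ and $\neg\Box E$ are sound by~\eqref{eq.Ib}. For $\Box I$, let $\Gamma\vDash_\one A$ and let $\Box\Gamma$ be true at $s$. By~\eqref{eq.Ia}, $\Gamma$ is true at all successors of $s$. Hence so is $A$, and $s\Vdash\Box A$.\qed
\end{proof}

The following two definitions and two lemmas use no modal rule. In them, $\vdash$ may be the derivability relation of any system in this paper.

\begin{definition}[Relatively Maximal Set]
A set $\Delta\subseteq\Fm$ is $C$-maximal if $\Delta\nvdash C$, while $\Delta,B\vdash C$ for every $B\notin\Delta$. It is relatively maximal if it is $C$-maximal for some formula $C$.
\end{definition}

\begin{lemma}[Lindenbaum]\label{lem.lind}
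$\Gamma\vdash A$ iff $A$ belongs to every relatively maximal set that includes $\Gamma$. In particular, relatively maximal sets are closed under $\vdash$.
\end{lemma}

\begin{proof}
Let $\Gamma\vdash A$ and let $\Delta\supseteq\Gamma$ be $C$-maximal. If $A\notin\Delta$, then $\Delta,A\vdash C$, and cut gives $\Delta\vdash C$, a contradiction.

Let $\Gamma\nvdash A$. Starting from $\Gamma$, run once through an enumeration of $\Fm$, adding each formula unless that would make $A$ derivable. The resulting set does not derive $A$, since derivations are finite, and adding any omitted formula makes $A$ derivable. So it is $A$-maximal and omits $A$.\qed
\end{proof}

\begin{definition}[Canonical Labelling]\label{def.can}
Let $S$ be the set of all relatively maximal sets. For $\Delta,\Theta\in S$, put $\Delta^-=\{B\mid\Box B\in\Delta\}$ and
\[
\Delta R\Theta\iff\Delta^-\subseteq\Theta,\qquad\quad
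v(\Delta,A)=
\begin{cases}
T & \text{if $A\in\Delta$,}\\
F & \text{if $\neg A\in\Delta$,}\\
U & \text{otherwise.}
\end{cases}
\]
Let $V$ be the restriction of $v$ to letters. Note that $\Delta\Vdash A$ simply means $A\in\Delta$.
\end{definition}

\begin{lemma}\label{lem.val}
For every $\Delta\in S$, the map $v(\Delta,\cdot)$ is a well-defined weak Kleene valuation.
\end{lemma}

\begin{proof}
Let $\Delta$ be $C$-maximal. The map is well defined by $EFQ$, as $\Delta\nvdash C$. It obeys the table for $\neg$ by the $\neg\neg$ rules. Writing $x$ for the pair of values of $A$ and $B$, we have
\begin{align*}
A\land B\in\Delta &\iff x=TT,\\
A\lor B\in\Delta &\iff x\in\{FT,TF,TT\},\\
\neg(A\lor B)\in\Delta\iff\neg A\land\neg B\in\Delta &\iff x=FF,\\
\neg(A\land B)\in\Delta\iff\neg A\lor\neg B\in\Delta &\iff x\in\{TF,FT,FF\}.
\end{align*}
The first line holds by the $\land$ rules. So the right side of the second line says that $\Delta$ contains one of the three conjunctions $D$ of Definition~\ref{def.prop}. If it does, then $A\lor B\in\Delta$ by $\lor I$. If it does not, then $\Delta,D\vdash C$ for all three, so $\Delta,A\lor B\vdash C$ by $\lor E$, and $A\lor B\notin\Delta$. The last two lines follow from the $\neg\lor$ and $\neg\land$ rules and the first two lines for $\neg A,\neg B$. These are exactly the $T$ and $F$ entries of the tables, so the $U$ entries agree too.\qed
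\end{proof}

\begin{theorem}[Strong Completeness]\label{th.compI}
If $\Gamma\vDash_\one A$, then $\Gamma\vdash_\one A$.
\end{theorem}

\begin{proof}
Suppose $\Gamma\nvdash_\one A$, and apply Definition~\ref{def.can} to $\vdash_\one$. By Lemma~\ref{lem.lind}, some $\Lambda\in S$ includes $\Gamma$ and omits $A$. By Lemma~\ref{lem.val}, $v$ is a labelling. It satisfies~\eqref{eq.Ib} because worlds are closed under $\neg\Box I$ and $\neg\Box E$. It satisfies~\eqref{eq.Ia} because
\begin{equation}\label{eq.box}
\Box B\in\Delta\iff\Delta^-\vdash B\iff B\in\Theta\text{ for all }\Theta\in R[\Delta].
\end{equation}
Here the second equivalence is Lemma~\ref{lem.lind}. In the first, $\Rightarrow$ is immediate, and $\Leftarrow$ follows from $\Box I$ since $\Box(\Delta^-)\subseteq\Delta$.

By Lemma~\ref{lem.I}, $v$ satisfies~\eqref{eq.I}, so it is the I-valuation of $(S,R,V)$. The world $\Lambda$ now shows that $\Gamma\nvDash_\one A$.\qed
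\end{proof}

Theorems~\ref{th.soundI} and~\ref{th.compI} together give Theorem~3 of~\cite{WST}:

\begin{theorem}[Soundness and Strong Completeness]
Over the class of all three-valued Kripke models, $\Gamma\vdash_\one A\iff\Gamma\vDash_\one A$ for every $\Gamma\subseteq\Fm$ and $A\in\Fm$.
\end{theorem}

\begin{remark}\label{rem.S4}
The S4 variant stated in~\cite[Remark~1]{WST} replaces $\Box I$ by
\[
(\Box I')\quad\text{if }\Box\Gamma\vdash A\text{, then }\Box\Gamma\vdash\Box A,
\qquad\qquad(\Box E)\quad\Box A\vdash A.
\]
It is sound and strongly complete over reflexive transitive models. Soundness follows from~\eqref{eq.Ia}: reflexivity gives $\Box E$, and transitivity passes the truth of $\Box\Gamma$ to successors, which gives $\Box I'$. For completeness, $\Gamma\vdash A$ yields $\Box\Gamma\vdash A$ by $\Box E$ and then $\Box\Gamma\vdash\Box A$ by $\Box I'$. So $\Box I$ is available and the proof of Theorem~\ref{th.compI} applies. The canonical relation is reflexive by $\Box E$, and transitive because $\Box I'$ gives $\Box A\vdash\Box\Box A$.
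\end{remark}

\section{Soundness and Completeness: Case II (Epistemic)}\label{sec.caseII}

In the second logic, the current world alone decides whether $\Box A$ is defined.

\begin{definition}[Model--II]
A model--II is a three-valued Kripke model in which $sRt$ and $V(s,p)\neq U$ imply $V(t,p)\neq U$.
\end{definition}

\begin{definition}[Semantics II]
The II-valuation of a model--II $(S,R,V)$ is the unique labelling that extends $V$ and satisfies
\begin{equation}\label{eq.II}\tag{II}
v(s,\Box A)=
\begin{cases}
T & \text{if $v(s,A)\neq U$ and $v(t,A)=T$ for all $t\in R[s]$,}\\
U & \text{if $v(s,A)=U$,}\\
F & \text{otherwise.}
\end{cases}
\end{equation}
The relation $\vDash_\two$ is defined as in Definition~\ref{def.semI}, using II-valuations of models--II.
\end{definition}

\begin{lemma}[Two-Valued Form of Semantics II]\label{lem.II}
A labelling satisfies~\eqref{eq.II} iff, for all $s$ and $A$,
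\begin{align}
s\Vdash\Box A &\iff t\Vdash A\text{ for all }t\in R[s],\quad\text{provided }s\Vdash\delta A,\label{eq.IIa}\tag{IIa}\\
s\Vdash\delta\Box A &\iff s\Vdash\delta A.\label{eq.IIb}\tag{IIb}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq.delta}, condition~\eqref{eq.IIb} says that $v(s,\Box A)=U$ iff $v(s,A)=U$. When neither value is $U$, condition~\eqref{eq.IIa} chooses between $T$ and $F$ exactly as~\eqref{eq.II} does.\qed
\end{proof}

\begin{definition}[Proof System \SysII]
The relation $\vdash_\two$ is given by the propositional rules together with
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l@{\qquad}l}
(\Box I_1) & \text{if }\Gamma\vdash A\text{, then }\delta A,\Box\Gamma\vdash\Box A\\
(\Box I_2) & \delta A\vdash\Box\delta A\\
(\neg\Box I,\ \neg\Box E) & \delta A\inter\delta\Box A.
\end{array}
\]
\end{definition}

\begin{theorem}[Soundness]\label{th.soundII}
If $\Gamma\vdash_\two A$, then $\Gamma\vDash_\two A$.
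\end{theorem}

\begin{proof}
Again only the modal rules need checking. Rules $\neg\Box I$ and $\neg\Box E$ are sound by~\eqref{eq.IIb}. For $\Box I_1$, let $\Gamma\vDash_\two A$ and let $\delta A$ and $\Box\Gamma$ be true at $s$. Then $\Gamma$, and hence $A$, is true at all successors, so $s\Vdash\Box A$ by~\eqref{eq.IIa}.

For $\Box I_2$, the tables and~\eqref{eq.II} show that a formula is defined at a world iff all its letters are. So in a model--II, if $\delta A$ is true at $s$, it is also true at all successors of $s$. Then $s\Vdash\Box\delta A$ by~\eqref{eq.II}.\qed
\end{proof}

\begin{theorem}[Strong Completeness]\label{th.compII}
If $\Gamma\vDash_\two A$, then $\Gamma\vdash_\two A$.
\end{theorem}

\begin{proof}
Suppose $\Gamma\nvdash_\two A$, and apply Definition~\ref{def.can} to $\vdash_\two$. By Lemmas~\ref{lem.lind} and~\ref{lem.val}, some $\Lambda\in S$ includes $\Gamma$ and omits $A$, and $v$ is a labelling. If $\delta p\in\Delta$ and $\Delta R\Theta$, then $\Box\delta p\in\Delta$ by $\Box I_2$, so $\delta p\in\Theta$. By~\eqref{eq.delta}, $(S,R,V)$ is therefore a model--II.

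Condition~\eqref{eq.IIb} holds because worlds are closed under $\neg\Box I$ and $\neg\Box E$. Whenever $\delta B\in\Delta$, the proof of~\eqref{eq.box} goes through with $\Box I_1$ in place of $\Box I$, and this is~\eqref{eq.IIa}. By Lemma~\ref{lem.II}, $v$ is the II-valuation of $(S,R,V)$. The world $\Lambda$ now shows that $\Gamma\nvDash_\two A$.\qed
\end{proof}

Theorems~\ref{th.soundII} and~\ref{th.compII} together give Theorem~6 of~\cite{WST}:

\begin{theorem}[Soundness and Strong Completeness]
Over the class of all models--II, $\Gamma\vdash_\two A\iff\Gamma\vDash_\two A$ for every $\Gamma\subseteq\Fm$ and $A\in\Fm$.
\end{theorem}

\begin{remark}
The S4 variant stated in~\cite[Remark~2]{WST} replaces $\Box I_1$ by the two rules of Remark~\ref{rem.S4}. It is sound and strongly complete over reflexive transitive models--II. On a reflexive frame, a formula true at all successors of $s$ is defined at $s$. Hence II-valuations satisfy~\eqref{eq.Ia} there, and the two rules are sound as before. Also as before, these rules make the canonical relation reflexive and transitive, and they yield $\Box I$ and hence $\Box I_1$. So the proof of Theorem~\ref{th.compII} applies.
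\end{remark}

\section{Conclusions and Future Work}\label{sec.con}

We have proved both main theorems of~\cite{WST}, with the same rules, the same models and arbitrary sets of premises. The proof quotes no other completeness result, and it includes the soundness arguments and propositional cases that~\cite{WST} leaves to the reader. It is still a canonical model proof, but it is simpler in three respects.

\begin{enumerate}
\item The original truth lemmas have six modal cases between them, three of which construct a witnessing successor. Here the one line~\eqref{eq.box} serves both logics. The completeness proofs have no case for a false or an undefined modal formula.
\item There is no simultaneous induction on $A$ and $\neg A$. The canonical labelling is defined on all formulae at once, and the only induction left is the uniqueness of a recursively defined map. This is what lets us apply the classical clause to $\delta A$, although $\delta A$ is not a subformula of $\Box A$.
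\item Worlds are defined by one maximality condition and obtained in one pass through the formulae. The original construction repeatedly selects a disjunction without a witness, adds one, and closes the result under derivability.
\end{enumerate}

The method relies on the formula $\delta A$, whose truth expresses that $A$ is defined. If $U$ is designated as well, as in~\cite{Correia}, then $\delta A$ is always designated and a different test is needed. It would be useful to know which many-valued clauses for $\Box$ split, as these two do, into the classical clause and conditions on a single world.

\end{document}
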